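# Ideal formulations for cascaded pumped storage need exponential size, even with semidefinite constraints

Claude

*Autonomous unpublished manuscript*

We study systems of reservoirs that are joined by channels and equipped with reversible machines having mutually exclusive pumping and generating modes. Each machine exchanges water between one modeled reservoir and an unconstrained basin. We assume that all machines move the same volume per interval at full power in either mode, and that the other water data are multiples of this volume. Scheduling is then a matching problem, so it has an explicit convex hull and a strongly polynomial algorithm. Our main result is that this hull nevertheless has no compact formulation. For a chain of $m$ identical plants with constant limits, operated over $T$ intervals, the smallest linear and the smallest semidefinite formulation both have size $2^{\Theta(\min\{m,T\})}$, up to a factor $mT$ in the upper bound. With time-varying limits and round trip efficiency below one, the lower bound applies even to relaxations that need only give the correct profit at locational prices in $\{0,-1\}$. The proof also shows that matching polytopes of planar graphs on $N$ vertices can require semidefinite formulations of size $2^{\Omega(\sqrt N)}$.

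*Key words:* pumped storage hydroelectricity, cascaded reservoirs, convex hull, semidefinite extension complexity, matching

## 1. Introduction

We consider pumped storage hydroelectric (PSH) plants along a river. Each plant has a state-of-charge (SOC) and a machine that can pump or generate, but not both at once. A system operator who embeds such plants in a market model would like an *ideal* formulation of them, meaning one that projects onto the convex hull of the feasible schedules.

Baldick, Chen, and Huang [2] analyzed a single machine. They traced its difficulty to the conjunction of SOC limits, mutual exclusivity, and round trip efficiency below one. They also suggested that the convex hull has no compact representation, and they left multi-turbine and cascaded reservoirs open. For one machine with constant limits, compact formulations with auxiliary variables have since been found [1, 3]. We show that their diagnosis is correct for cascades, even when semidefinite constraints are allowed.

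This paper makes three contributions, all under the system analogues of the divisibility assumptions of [2].

First, we describe the convex hull for any number of reservoirs and machines. It is cut out by parity inequalities, of which the tightened SOC constraints of [2] are the smallest. For one reservoir with any number of machines, we obtain an ideal formulation of linear size, independent of the reservoir capacity. These results are applications of classical matching theory.

Second, and mainly, we prove that every semidefinite formulation of the hull of a chain of identical plants has exponential size. The bound is unconditional and covers linear and second-order cone formulations. In terms of net injections, SOCs, and releases, removing any one of the three features above restores a formulation of linear size.

Third, we show that negative prices alone can expose the obstruction. For suitable time-varying limits, every relaxation of subexponential size overstates the profit of a price taker at some locational prices in $\{0,-1\}$.

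Section 2 reviews earlier work and Section 3 sets up the model. Section 4 describes the hull. Section 5 derives the lower bounds from a proposition that is proved in the Appendix. Section 6 gives examples and Section 7 concludes.

## 2. Literature survey

### 2.1. Storage formulations

The hull of a battery over one interval is described by Pozo [18] and by Elgersma et al. [8]. Morales [16] gives multi-interval facets. Polynomial algorithms and extended formulations for one device with constant limits are due to Bakhshi and Ostrowski [1] and to Bansal and Günlük [3]. Yang, Pan, and Hesamzadeh [21] give an exact, possibly exponential, formulation for one PSH unit with ramping. All of this work concerns a single SOC.

### 2.2. Matching and extended formulations

Edmonds and Johnson [7] solved the integer programs in which the absolute values in each column sum to at most two. Rothvoss [19] proved that the matching polytope of the complete graph needs linear formulations of exponential size, and a recent preprint [17] proves this for semidefinite formulations. These bounds do not apply directly to a river, whose space-time network is planar. Indeed, *perfect* matchings in planar graphs, and in graphs of bounded genus, have compact linear formulations [4, 9]. We know of no earlier superpolynomial semidefinite bound for planar matching or for the present model.

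Our proof uses several known ideas. Turning a semidefinite factorization into an approximate sum of squares is the plan of Lee, Raghavendra, and Steurer [14]. The functional that refutes the sum of squares is Grigoriev's [13]. Göös, Jain, and Watson [10] used encoded parity systems to bound linear formulations, and our cyclic encoding resembles one in [11]. The smoothing lemma that we need is proved in full. We do not use the proof in [17], and we claim no priority for the analytic technique. The step specific to our setting is a drawing of an arbitrarily well smoothed encoding in the plane.

## 3. Definitions and assumptions

### 3.1. Machines, reservoirs, and channels

There are $m$ reservoirs, $n$ machines, $k$ channels, and $T$ intervals. A channel carries water from one reservoir to another, or out of the system, within an interval. Machine $i$ is attached to one reservoir and, as in [2], its other basin is unconstrained. Its electrical ratings are $\overline p_i$ and $\overline g_i$. It stores $\alpha_i$ units of water per unit of energy consumed and uses $\beta_i$ per unit generated, where $0<\alpha_i\le\beta_i$.

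**Assumption 1.** *There is a volume $\breve s>0$ with $\alpha_i\overline p_i=\beta_i\overline g_i=\breve s$ for every $i$.*

**Assumption 2.** *The initial SOCs, inflows, SOC limits, and channel limits are integer multiples of $\breve s$.*

These correspond to Assumptions 2 and 3 of [2], and they hold throughout. We measure water in units of $\breve s$. Let $p_{it}$ and $g_{it}$ be pumping and generation as fractions of the ratings, so that the net injection is $\overline g_ig_{it}-\overline p_ip_{it}$. We require

$$p_{it}\in\{0\}\cup[\underline p_i,1],\qquad g_{it}\in\{0\}\cup[\underline g_i,1],\qquad p_{it}g_{it}=0, \tag{1}$$

where the lower limits $\underline p_i,\underline g_i\in[0,1]$ are arbitrary. The *activity* of a machine is $w_{it}=p_{it}+g_{it}$.

### 3.2. The space-time network

The network has a node $(j,t)$ for each reservoir and interval. The SOC $s_{jt}$ is the flow on an arc from $(j,t)$ to $(j,t+1)$, and this arc leaves the network if $t=T$. Each channel contributes one arc per interval. Write $x_e$ for the flow on arc $e$. Let $h_v$ be the inflow at node $v$, including the initial SOC when $t=1$. A pair $\mu=(i,t)$ sits at the node $(j,t)$ of the reservoir of machine $i$. The constraints are

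$$\sum_{e\text{ out of }v}x_e-\sum_{e\text{ into }v}x_e=h_v+\sum_{\mu\text{ at }v}(p_\mu-g_\mu),\qquad \underline x_e\le x_e\le\overline x_e. \tag{2}$$

Let $\mathbb S$ be the set of $(p,g,x)$ satisfying (1)–(2), and let $\mathbb K=\operatorname{conv}\mathbb S$. The *continuous relaxation* $\mathbb S'$ replaces (1) by $p,g\ge0$ and $w\le1$. For a node set $U$, we write $\delta(U)$ for the arcs with exactly one end in $U$.

A *cascade* has one machine per reservoir and one channel from reservoir $j$ to reservoir $j+1$, with the last channel leaving the system. Its network is an $m\times T$ grid. The *uniform cascade* of integer capacity $K\ge1$ has identical machines, SOC limits $[0,K]$, channel limits $[0,1]$, no inflows, and empty initial reservoirs.

### 3.3. Formulations and their size

A *semidefinite formulation of size $r$* represents a set as the projection of the solutions of linear equations and one linear matrix inequality of order $r$. A linear formulation with $r$ inequalities is a special case. A *factorization of order $r$* of a matrix $(M_{ab})$ consists of positive semidefinite (PSD) $r\times r$ matrices with $M_{ab}=\operatorname{tr}F(a)G(b)$.

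We use a standard consequence of conic duality (see [12]).

**Fact 1.** *Let a set have a semidefinite formulation of size $r$. If the affine functions $\phi_a$ are non-negative on the set and the points $x_b$ belong to it, then $(\phi_a(x_b))$ has a factorization of order $r+1$.*

## 4. Vertex structure

**Lemma 1.** *$\mathbb K$ is the convex hull of the integer points of $\mathbb S'$.*

*Proof.* Integer points of $\mathbb S'$ satisfy (1). Conversely, every point of $\mathbb S$ lies in a polytope obtained from $\mathbb S'$ by fixing one of $p_\mu,g_\mu$ at zero for each $\mu$. This is a network flow polytope with integer data, so its vertices are integer. Q.E.D.

Choose a node set $U$, a value $\widehat x_e\in\{\underline x_e,\overline x_e\}$ for each $e\in\delta(U)$, and a value $\widehat w_\mu\in\{0,1\}$ for each $\mu$ in $U$. If $\sum_{v\in U}h_v+\sum_e\widehat x_e+\sum_\mu\widehat w_\mu$ is odd, we call

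$$\sum_{e\in\delta(U)}|x_e-\widehat x_e|+\sum_{\mu\text{ in }U}|w_\mu-\widehat w_\mu|\ge1 \tag{3}$$

a *parity inequality*. Each absolute value stands for the affine function with which it agrees on $\mathbb S'$. Summing (2) over $U$ modulo 2 shows that no integer point attains all the chosen values. Hence (3) is valid for $\mathbb K$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

1. *$\mathbb K$ consists of the points of $\mathbb S'$ that satisfy all parity inequalities.*
2. *Any linear objective can be maximized over $\mathbb S$ in strongly polynomial time.*
3. *$\mathbb K$ has a linear formulation of size $O(2^m(m+n+k)T)$. For a cascade, it has one of size $O(2^{\min\{m,T\}}mT)$.*

*Proof.* We use the Edmonds–Johnson theorem [7], [20, Chapter 36]. Consider an integer system $Ay=b$, $l\le y\le u$, in which the absolute values in each column of $A$ sum to at most two. The theorem states that optimization over its integer points is strongly polynomial, and that its integer hull is obtained by adding the following inequalities. For a set $W$ of rows, let $O$ be the set of columns with odd sum over $W$. For each choice of $\widehat y_e\in\{l_e,u_e\}$, $e\in O$, with $b(W)+\sum_{e\in O}\widehat y_e$ odd, add $\sum_{e\in O}|y_e-\widehat y_e|\ge1$.

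Introduce an idle variable $o_\mu$ and a row $p_\mu+g_\mu+o_\mu=1$, and give these three variables the bounds $[0,2]$. Together with (2), this system has the required form, so item 2 follows from Lemma 1.

For item 1, note that an added inequality that uses an upper bound of 2 already holds on $\mathbb S'$. Consider any other added inequality, and let $U$ be the set of nodes whose balance rows are in $W$. If $W$ contains the row of some $\mu$ outside $U$, then the left side includes $p_\mu+g_\mu+o_\mu=1$, so it again holds on $\mathbb S'$. Otherwise, each $\mu$ in $U$ contributes $1-w_\mu$ if its row is in $W$ and $w_\mu$ if not. This is (3).

For item 3, build a parity inequality interval by interval. In each interval, decide for each reservoir whether its node is in $U$, and then treat the machines and channels one at a time. Choose $\widehat x_e$ or $\widehat w_\mu$ whenever a term of (3) arises. It suffices to remember the latest membership bit of each reservoir and the running parity.

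Parity inequalities therefore correspond to source-to-sink paths in an acyclic digraph with $O(2^m(m+n+k)T)$ arcs. The arc lengths are affine in $(p,g,x)$, and the length of a path is the left side of (3). Following Martin [15], every path has length at least one exactly when there are potentials $\psi$ with

$$\psi(\text{source})=0,\qquad \psi(\text{sink})\ge1,\qquad \psi(\text{head})\le\psi(\text{tail})+\text{length}\quad\text{for every arc}.$$

For a cascade, we may instead proceed reservoir by reservoir, remembering the membership of the last $T$ nodes. Q.E.D.

## 5. Cascaded PSH operation

### 5.1. A parity problem on the grid

Let $\Gamma$ be the $\ell\times\ell$ grid graph. We identify sets with their indicator vectors modulo 2. For an edge set $J$, let $\partial J$ be the set of nodes of odd degree in $J$.

A *test* $\theta$ consists of a node set $U$, a predicted value of $J_e$ for each $e\in\delta(U)$, and a predicted value of $(\partial J)_v$ for each $v\in U$, such that the predicted values have odd sum. Let $\operatorname{err}(\theta,J)$ be the number of wrong predictions. The true values always have even sum, so $\operatorname{err}(\theta,J)\ge1$.

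**Proposition 1.** *There is a constant $\kappa_0>0$ such that, for all sufficiently large $\ell$ and all $0<\varepsilon\le1$, every factorization of the matrix $(\operatorname{err}(\theta,J)-\varepsilon)_{\theta,J}$ has order at least $\varepsilon2^{\kappa_0\ell}$.*

The proof is in the Appendix.

### 5.2. Lower bounds for formulations

**Theorem 2.** *There is a constant $\kappa>0$ such that the following holds for all sufficiently large $\min\{m,T\}$. For a uniform cascade with any capacity $K\ge1$ and any lower operating limits, every semidefinite formulation of $\mathbb K$ has size at least $2^{\kappa\min\{m,T\}}$. Moreover, any set that contains $\mathbb K$ and has a smaller formulation contains a point at which the left side of some parity inequality is below $1/2$.*

*Proof.* Put $\ell=\lfloor\min\{m,T\}/8\rfloor$. Represent node $(i,j)$ of $\Gamma$ by the block in Figure 1, with its node A at reservoir $4i+3j-6$ and interval $3j-2$. The blocks are disjoint and fit in the network.

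```
  A --> o --> o
  |           |
  B --> o     o
  |     |     |
  o     o     *
  |     |
  o     o --> o --> A of block (i, j+1)
  |
  A of block (i+1, j)
```

**Figure 1.** One block. Horizontal arcs are SOCs, and vertical arcs are channels, directed downward.

The two paths from B to neighboring blocks are the *wires* of the corresponding edges of $\Gamma$. They have five and three arcs, and they are omitted where $\Gamma$ has no such edge. The path from A to the dead end $*$ is the wire of the node $(i,j)$. Every wire contains two consecutive channel arcs. Arcs that do not belong to a wire or join A to B in one block are *unused*.

*Schedules.* Given $J$, put flow $J_e$ on the first arc of the wire of edge $e$, and flow $(\partial J)_v$ on the first arc of the wire of node $v$. Let the flows alternate between 0 and 1 along each wire. An edge wire then also ends with flow $J_e$. Choose the flow from A to B in $\{0,1\}$ so that B meets an odd number of unit flows. By the definition of $\partial J$, so does A. Unused arcs carry zero.

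Every node on a wire, except a dead end, now meets an odd number of unit flows. It has at most two incoming and two outgoing arcs, so its imbalance is $\pm1$. Its machine covers this imbalance at full power and has $w=1$. Dead ends have imbalance $0$ or $-1$, and all other nodes have imbalance $0$. We obtain a schedule $\sigma(J)\in\mathbb S$.

*Inequalities.* Given a test $\theta$ with node set $U$, form a set $U'$ as follows. Include A and B of every block in $U$, and all wires that join two such blocks. Each remaining wire at such a block carries one prediction of $\theta$, which determines predicted flows along that wire by alternation. Include the nodes of this wire from the block up to one of its two consecutive channel arcs. Choose that arc so that its predicted flow is 1 if it leaves $U'$ and 0 if it enters $U'$.

Let $\widehat x$ be the predicted flow on these cut arcs and zero on the unused arcs of $\delta(U')$. Let $\widehat w=1$ throughout $U'$. Modulo 2, the predicted flow on a cut arc equals the prediction of $\theta$ plus the number of interior nodes included from its wire. All other nodes of $U'$ come in even numbers: two per block, and two or four per complete wire. Hence $\sum\widehat x_e+|U'|$ is odd, and we have a parity inequality.

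At $\sigma(J)$, the left side of this inequality equals $\operatorname{err}(\theta,J)$. Suppose that all these left sides are at least $1/2$ on a set that contains $\mathbb K$ and has a formulation of size $r$. Fact 1 and Proposition 1 give $r+1\ge2^{\kappa_0\ell-1}$. Both claims follow with $\kappa=\kappa_0/9$. Q.E.D.

Theorem 2 also bounds formulations that include commitment variables, since their convex hull projects onto $\mathbb K$.

The next result restricts the objective to the profit of a price taker,

$$\Pi_c=\sum_{j,t}c_{jt}(\overline g\,g_{jt}-\overline p\,p_{jt}),$$

with channels earning nothing. Note that $\alpha<\beta$ is equivalent to $\overline p>\overline g$.

**Theorem 3.** *Fix a machine with $\alpha<\beta$ that satisfies Assumption 1, and let $\min\{m,T\}$ be sufficiently large. One can lower some SOC and channel upper limits of the uniform cascade to zero, in selected intervals, so that the following holds. For every set $\mathbb X\supseteq\mathbb S$ with a semidefinite formulation of size less than $2^{\kappa\min\{m,T\}}$, there are prices $c\in\{0,-1\}^{m\times T}$ with*

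$$\sup_{\mathbb X}\Pi_c>\max_{\mathbb S}\Pi_c+(\overline p-\overline g)/4.$$

*Proof.* Close the unused arcs in the proof of Theorem 2. The schedules $\sigma(J)$ remain feasible. Given $\theta$, set $c=-1$ on $U'$ and $c=0$ elsewhere. With $\eta_\pm=(\overline p\pm\overline g)/2$,

$$\Pi_c=\eta_+\sum_{U'}(p-g)+\eta_-\sum_{U'}w.$$

By (2), the first sum is the net flow out of $U'$. The cut arcs that leave $U'$ have $\widehat x=1$, and those that enter have $\widehat x=0$. Therefore, on $\mathbb S$,

$$\Pi_c=\Pi_\theta-\eta_+\sum_{\delta(U')}|x_e-\widehat x_e|-\eta_-\sum_{U'}(1-w),$$

where $\Pi_\theta$ is a constant. Since $\eta_+>\eta_->0$, inequality (3) gives $\max_{\mathbb S}\Pi_c\le\Pi_\theta-\eta_-$.

Suppose that the conclusion fails for every $\theta$. Then each function $\Pi_\theta-\eta_-/2-\Pi_c$ is non-negative on $\mathbb X$. Its value at $\sigma(J)$ is $\eta_+(\operatorname{err}(\theta,J)-\varepsilon)$, where $\varepsilon=\eta_-/(2\eta_+)$. Fact 1 and Proposition 1 show that the size of the formulation is at least $\varepsilon2^{\kappa_0\ell}-1$. This exceeds $2^{\kappa\min\{m,T\}}$ when $\min\{m,T\}$ is large. Q.E.D.

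**Corollary 1.** *For a uniform cascade, let $\mathbb Y$ be the convex hull of the feasible net injections, SOCs, and channel flows. If $\alpha<\beta$, then the size bound of Theorem 2 holds for $\mathbb Y$. In contrast, $\mathbb Y$ has a linear formulation of size $O(mT)$ if $\alpha=\beta$, if mutual exclusivity is dropped, or if the SOC limits are dropped.*

*Proof.* The flows determine $p-g$ by (2). If $\overline p\ne\overline g$, then this and the net injection determine $p$ and $g$. So $\mathbb Y$ is affinely isomorphic to $\mathbb K$.

Without mutual exclusivity, the hull is the integral flow polytope given by (2) and $0\le p,g\le1$. If $\alpha=\beta$, then replacing $p_\mu=g_\mu=1$ by $p_\mu=g_\mu=0$ changes no coordinate of $\mathbb Y$, so $\mathbb Y$ is the image of that same polytope. Without SOC limits, the SOCs are affine functions of the other variables, whose hull is a product of triangles and intervals. Q.E.D.

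**Corollary 2.** *For every $\ell$ there is a planar graph with $9\ell^2$ vertices and maximum degree three whose matching polytope needs semidefinite formulations of size $2^{\Omega(\ell)}$.*

*Proof.* Replace each node of $\Gamma$ by three triangles $A_1A_2A_3$, $B_1B_2B_3$, and $C_1C_2C_3$, joined by the edges $A_3B_1$ and $B_2C_1$. Attach the west, north, east, and south edges at $A_1,A_2,C_2,C_3$, respectively. The resulting graph is planar.

Consider the face of its matching polytope on which all vertices other than the $B_3$ are covered. A fully covered triangle meets an odd number of outside matching edges, and every odd pattern can be completed. It follows that every $J$ extends to a matching in this face. It also follows that, in any such matching, $B_3$ is covered exactly when its node lies in $\partial J$. So each $\operatorname{err}(\theta,\cdot)-1$ is a non-negative affine function on the face. Passing to a face only adds equations, so Fact 1 and Proposition 1 apply. Q.E.D.

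### 5.3. Discussion

Negative prices are essential in Theorem 3. If $c\ge0$, maximize $\Pi_c$ over the flow polytope with $0\le p,g\le1$. In an integer optimizer, replace each $p_\mu=g_\mu=1$ by zeros. The profit does not fall, so $\mathbb S'$ already gives the correct optimal value. This extends the exactness result of [2] to cascades. Theorem 3 says that no relaxation of subexponential size retains this property once negative prices are admitted.

Computational hardness plays no role here, since the same instances are solvable in strongly polynomial time. The obstruction concerns formulations that are fixed before the objective is known. It does not rule out generating the inequalities (3) as they are needed.

The lower bounds are asymptotic. Our constant $\kappa$ is extremely small, and it gives no numerical information about existing rivers.

## 6. Examples

Take one reservoir with limits $[0,K]$, one machine, and no channels or inflows. For $t\ge2$, let $U$ be the single node of interval $t$, and take $\widehat w_t=1$. Choosing the upper limit on both SOC arcs gives

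$$(K-s_{t-1})+(K-s_t)+(1-p_t-g_t)\ge1.$$

Substituting $s_t=s_{t-1}+p_t-g_t$ yields $s_{t-1}+p_t\le K$. Choosing both lower limits yields $s_{t-1}-g_t\ge0$. These are the tightened constraints (13)–(14) of [2].

Section 4.1 of [2] exhibits a fractional vertex that survives those constraints. It has $T=2$, $K=2$, $s_0=1$, $p_1=g_1=1/2$, $p_2=1$, and $g_2=0$. Taking both nodes in $U$ gives the parity inequality

$$(2-s_2)+(1-w_1)+(1-w_2)\ge1,$$

whose left side is zero at that vertex.

## 7. Conclusion and future work

Under Assumptions 1 and 2, PSH systems with one modeled reservoir per machine are matching problems. One reservoir with many machines has an ideal formulation of linear size. A long cascade has no ideal formulation of subexponential size, even a semidefinite one, when the horizon is at least proportional to its length.

Open directions include:

- machines that pump between two constrained reservoirs,
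- a version of Theorem 3 with constant limits or with one price for the whole river, and
- lower bounds with constants that are meaningful at practical scale.

## Appendix. Proof of Proposition 1

The proof has three parts. We first show that any small factorization, averaged over a noisy encoding of bits, is nearly a sum of squares of low degree. We then recall a parity system that has no such representation. Finally, we draw the encoded system in the grid. Indices in this appendix are local to it.

### Encoding bits by pairs of labels

Fix integers $q,N\ge1$ and put $\lambda=\cos(\pi/12)^{-q}$. A *labeling* is a vector $a=(a_1,\dots,a_N)$ with each $a_e\in\mathbb Z_{12}^q$. Given $a$ and $z\in\{0,1\}^N$, draw a labeling $b$ by

$$b_e=a_e+\xi_e+6y_e. \tag{4}$$

Here $\xi_e$ is uniform in $\{0,1\}^q$, and $y_e$ is uniform among the vectors in $\{0,1\}^q$ whose sum has parity $z_e$. All these choices are independent. Write $\chi_S(z)=(-1)^{\sum_{e\in S}z_e}$, and let $\|\cdot\|$ be the Frobenius norm.

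**Lemma 2.** *Let $F(a)$ and $G(b)$ be PSD matrices of order $r$ with $\operatorname{tr}F(a)G(b)\le\Delta$ for all labelings $a,b$. Let $\varphi(z)=\mathbb E\operatorname{tr}F(a)G(b)$, where $a$ is uniform and $b$ is drawn by (4). Then there is a PSD matrix $Q$, indexed by the subsets of $\{1,\dots,N\}$, such that $|Q_{SS'}|\le r\Delta$ and*

$$\varphi(z)=\sum_{S,S'}\lambda^{-(|S|+|S'|)/2}\,Q_{SS'}\,\chi_S(z)\chi_{S'}(z). \tag{5}$$

*Proof. Normalization.* We rescale in the spirit of [6]. Restrict all matrices to the span of the ranges of the $G(b)$. Choose a convex combination $\overline G$ of the $G(b)$ with maximum determinant. Replace $G$ by $\overline G^{-1/2}G\,\overline G^{-1/2}$ and $F$ by $\overline G^{1/2}F\,\overline G^{1/2}$. First-order optimality gives $\operatorname{tr}G(b)\le r$. The identity is now a convex combination of the $G(b)$, so $\operatorname{tr}F(a)\le\Delta$. Hence $\|G(b)\|\le r$ and $\|F(a)\|\le\Delta$.

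*A matrix inequality.* For PSD matrices $M_0,M_1$, put

$$A=\tfrac12(M_0+M_1),\quad D=\tfrac12(M_0-M_1),\quad B=\tfrac12(M_0^{1/2}+M_1^{1/2}),\quad C=\tfrac12(M_0^{1/2}-M_1^{1/2}).$$

Then $A=B^2+C^2$ and $D=BC+CB$. Since $B\succeq0$, we have $\operatorname{tr}BCBC\ge0$, and therefore $\operatorname{tr}B^2C^2\le\|D\|^2/2$.

In an eigenbasis of $C$, the relations $B\pm C\succeq0$ give $(B^2)_{ii}\ge B_{ii}^2\ge C_{ii}^2$. Thus $\operatorname{tr}C^4\le\operatorname{tr}B^2C^2$. As $\lambda\ge1$,

$$\|B^2+\lambda C^2\|^2=\|A\|^2+2(\lambda-1)\operatorname{tr}B^2C^2+(\lambda^2-1)\operatorname{tr}C^4\le\|A\|^2+\lambda^2\|D\|^2. \tag{6}$$

*One coordinate.* Let $H$ be a PSD-valued function on $\mathbb Z_{12}^q$. For $u\in\mathbb Z_{12}^q$ and a bit $\zeta$, let $M_\zeta(u)=\mathbb E\,H(u+\xi+6y)$, with $y$ of parity $\zeta$. The map $H\mapsto M_\zeta$ multiplies the Fourier coefficient of frequency $j\in\mathbb Z_{12}^q$ by

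$$\prod_{l=1}^q\frac{1+e^{2\pi\mathrm ij_l/12}}2\;\cdot\;\mathbb E(-1)^{j\cdot y}.$$

The last factor is $1$ if all $j_l$ are even, is $(-1)^\zeta$ if all are odd, and is $0$ otherwise. So $A$ retains only the all-even frequencies, with multipliers of modulus at most 1. Likewise, $D$ retains only the all-odd frequencies, with multipliers of modulus at most $1/\lambda$. By Parseval's identity,

$$\mathbb E_u\big(\|A(u)\|^2+\lambda^2\|D(u)\|^2\big)\le\mathbb E_u\|H(u)\|^2. \tag{7}$$

*Induction.* For $z\in\{0,1\}^i$, let $\Lambda_z$ be the block row with blocks $\lambda^{-|S|/2}\chi_S(z)I$, indexed by $S\subseteq\{1,\dots,i\}$. We construct PSD matrices $H_i(a_1,\dots,a_i,b_{i+1},\dots,b_N)$ with two properties:

- $\Lambda_zH_i\Lambda_z^{\mathsf T}$ is the average of $G(b)$ when $b_1,\dots,b_i$ are drawn by (4);
- $\mathbb E\|H_i\|^2\le r^2$ when all arguments are uniform.

Start with $H_0=G$. Given $H_i$, regard it as a function of $b_{i+1}$ alone. Form $M_0,M_1,B,C$ at $u=a_{i+1}$, and set

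$$H_{i+1}=\begin{bmatrix}B\\ \sqrt\lambda\,C\end{bmatrix}\begin{bmatrix}B&\sqrt\lambda\,C\end{bmatrix}.$$

Since $B+(-1)^\zeta C=M_\zeta^{1/2}$, we have $\Lambda_{(z,\zeta)}H_{i+1}\Lambda_{(z,\zeta)}^{\mathsf T}=\Lambda_zM_\zeta\Lambda_z^{\mathsf T}$. This is the first property. Also $\|H_{i+1}\|=\|B^2+\lambda C^2\|$, so (6) and (7) give the second.

Finally, put $Q_{SS'}=\mathbb E_a\operatorname{tr}\big(F(a)\,H_N(a)_{SS'}\big)$. This matrix is PSD because $F(a)$ and $H_N(a)$ are. The first property gives (5). The second property and the Cauchy–Schwarz inequality give $|Q_{SS'}|\le r\Delta$. Q.E.D.

### A parity system on an expander

There is a constant $\gamma>0$ such that, for every large even $\nu$, some cubic graph $\mathcal G$ on $\nu$ vertices satisfies $|\delta(U)|\ge\gamma|U|$ whenever $|U|\le\nu/2$ [5]. Number its edges $1,\dots,N$, where $N=3\nu/2$, and fix a vertex $o$. For an edge set $z$, let $V(z)=\partial z+\{o\}$ be its set of *violated* vertices.

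**Lemma 3** (after Grigoriev [13]). *Let $d=\lfloor\gamma\nu/9\rfloor$. There is a linear functional $\mathcal E$ on functions of $z$ with $\mathcal E1=1$, $\mathcal E|V(z)|=0$, and $|\mathcal E\chi_S|\le1$ for all $S$, such that the matrix $(\mathcal E\chi_{S+S'})_{|S|,|S'|\le d}$ is PSD.*

*Proof.* Put $\mathcal E\chi_{\delta(U)}=(-1)^{|U\cap\{o\}|}$ for $|U|<\nu/2$, and let $\mathcal E$ vanish on all other characters. This is well defined because $\mathcal G$ is connected. The indicator of $v\in V(z)$ is $\frac12\big(1-(-1)^{|\{v\}\cap\{o\}|}\chi_{\delta(v)}\big)$, which $\mathcal E$ sends to zero.

Call two sets $S,S'$ of size at most $d$ related if $S+S'=\delta(U)$ with $|U|<\nu/2$. Expansion then forces $|U|\le2\nu/9$. The sum of two such sets $U$ has fewer than $\nu/2$ vertices, so the relation is an equivalence.

The matrix vanishes between different classes. Within the class of $S_0$, write $S=S_0+\delta(U_S)$ with $|U_S|\le2\nu/9$. The entries are then $\epsilon_S\epsilon_{S'}$, where $\epsilon_S=(-1)^{|U_S\cap\{o\}|}$. So each block is PSD. Q.E.D.

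We now fix the constant $q$ so that $\lambda\ge8^{30/\gamma}$. For large $\nu$ we have $d\ge\gamma N/15$, and hence

$$\lambda^{d/2}\ge8^N. \tag{8}$$

### Drawing the system in the grid

It remains to construct tests $\theta(a)$ and edge sets $J(b)$ such that

$$\operatorname{err}(\theta(a),J(b))=|V(z)|\quad\text{whenever (4) holds.} \tag{9}$$

Define the constants

$$L=3^{4q},\qquad \rho=3q+3,\qquad W=2(\rho+5L).$$

Let $\nu$ be the largest even integer with $W(3\nu+1)\le\ell$, so that $N=\Theta(\ell)$. All distances below are in the maximum norm.

**Hubs and routes.** The *hubs* are the nodes $(Wi,Wj)$ of $\Gamma$ with $1\le i\le3\nu$ and $1\le j\le N+1$. They form a coarse grid. Place vertex $i$ of $\mathcal G$ in column $3i-1$ of the first coarse row, and assign the columns $3i-2$, $3i-1$, $3i$ to its three edges.

Route edge $e$ from one of its ends along the first row to its assigned column, and along that column to row $e+1$. Continue along that row to its other assigned column, and return to the other end in the same way. The routes may cross, but they share no coarse edge.

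**Lanes and colors.** Each coarse edge on a route has $q$ *lanes*. If it joins the hubs $v$ and $v'=v+(W,0)$, then lane $l\in\{1,\dots,q\}$ is the straight path through the nodes

$$\pi_k=v+(\rho+5k,\,3l),\qquad k=0,\dots,2L.$$

For a vertical coarse edge, exchange the two offsets. These nodes divide the lane into $2L$ *segments*. We number the first $L$ outward from $v$ and the last $L$ outward from $v'$.

A lane at a hub is identified by one of four directions and an index $l$. List all $L$ maps from these $4q$ pairs to the colors $\{0,1,2\}$. At each hub, color the $k$-th segments of its lanes according to the $k$-th map. A *run* is the node set of a maximal sequence of consecutive segments of one color.

**Boxes and frames.** For $1\le k\le L$, *square $k$* at a hub is the set of nodes within distance $\rho+5k-3$ of that hub. A *box* is a square or a run. Its *frame* consists of its perimeter nodes together with the outside nodes at distance one from it. For each box $B$, fix one edge of $\delta(B)$ as its *stem*.

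The frames of two boxes are disjoint in each of the following cases:

(a) the boxes are distinct squares;

(b) they are runs on different lanes, or distinct runs of the same color on one lane;

(c) one is square $k$ at hub $v$, and the other is a run that contains no $k$-th segment from $v$.

For (a), the frame of square $k$ lies at distances $\rho+5k-3$ and $\rho+5k-2$ from its hub, and both are less than $W/2$.

For (b), the frame of a run on lane $l$ has transverse offset in $[3l-1,3l+1]\subseteq[2,3q+1]$. Its longitudinal offset lies in $[3q+2,W-3q-2]$. This separates different lanes, whether parallel or perpendicular. Distinct runs of one color on a lane are at least five apart.

For (c), the $k$-th segment spans the distances from $\rho+5k-5$ to $\rho+5k$. So the frame of a run that avoids it lies at distances at most $\rho+5k-4$, or at least $\rho+5k-1$. The frames of runs on coarse edges that do not meet $v$ are farther than $W/2$ from $v$.

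**Node sets defined by labels.** Consider a lane from $v$ to $v'$. For each color $c$, let $D_c$ be the sum of the pairs of end nodes of its runs of color $c$. Add the two *end pairs* $\{v,\pi_0\}$ and $\{\pi_{2L},v'\}$ to $D_0$. Then $D_0+D_1+D_2=\{v,v'\}$. For $u\in\{0,\dots,11\}$, put

$$\operatorname{col}(u)=\lfloor u/2\rfloor\bmod3,\qquad Y(u)=\sum_{0\le j<\lceil u/2\rceil}D_{j\bmod3}.$$

With arguments read modulo 12, the following hold:

- $Y(u+6)=Y(u)+\{v,v'\}$ and $\operatorname{col}(u+6)=\operatorname{col}(u)$.
- If $u$ is even, then $Y(u+1)=Y(u)+D_{\operatorname{col}(u)}$ and $\operatorname{col}(u+1)=\operatorname{col}(u)$.
- If $u$ is odd, then $Y(u+1)=Y(u)$.

Given a labeling $a$, assign the label $a_{e,l}$ to lane $l$ of every coarse edge on route $e$. Let $X(a)$ be the sum over all lanes of $Y(\text{label})$. This set has even size.

Suppose that (4) holds. The pairs $\{v,v'\}$ telescope along each route, and $\sum_ly_{e,l}\equiv z_e$. Identifying the vertices of $\mathcal G$ with their hubs, we obtain

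$$X(b)+X(a)+\{o\}=V(z)+Z, \tag{10}$$

where $Z$ is a sum of sets $D_{\operatorname{col}(u)}$ over some of the lanes whose $a$-label $u$ is even.

### Constructing the edge sets

Given $b$, *protect* the runs of color $\operatorname{col}(u)$ on every lane with $b$-label $u$. Also protect every square whose frame misses the frames of all these runs. By (a) and (b), the protected boxes have pairwise disjoint frames.

For every protected box $B$, delete all edges of $\delta(B)$ except the stem. The ends of a deleted edge lie in the frame of $B$. They remain connected within that frame, along the perimeter, the stem, and the outer ring. No other box deletes an edge inside this frame, so the remaining graph is connected.

Since $|X(b)|$ is even, the remaining graph contains an edge set $J(b)$ with $\partial J(b)=X(b)$. For each protected $B$, this set avoids the non-stem edges of $\delta(B)$. Consequently, its value on the stem is $|X(b)\cap B|\bmod2$.

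### Constructing the tests

Given $a$, consider a hub. For each lane at this hub, with $a$-label $u$, choose a color different from both $\operatorname{col}(u)$ and $\operatorname{col}(u+1)$. Some map in our list, say the $k$-th, agrees with all these choices. Declare square $k$ at this hub to be a *hole*. Do this at every hub.

On each lane with even $a$-label $u$, consider the runs of color $\operatorname{col}(u)$. By (c), each of them is either contained in a chosen square or disjoint from all chosen squares. Declare those of the second kind to be holes as well.

The holes are disjoint, and by (a)–(c) so are their frames. In particular, no edge joins two holes. Let $U$ be the complement of their union, and let $\widehat X=X(a)+\{o\}$. The test $\theta(a)$ predicts:

- the value $\widehat X_v$ at each $v\in U$;
- the value $|\widehat X\cap B|\bmod2$ on the stem of each hole $B$;
- zero on the other edges of $\delta(U)$.

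These predictions sum to $|\widehat X|$ modulo 2, which is odd. So $\theta(a)$ is a test.

### Counting the errors

Suppose that (4) holds. On a lane with $a$-label $u$, the protected color is $\operatorname{col}(u)$ or $\operatorname{col}(u+1)$, and it is $\operatorname{col}(u)$ if $u$ is even. Together with (c), this shows that every hole is protected. Hence the predictions on non-stem edges are correct.

The set $Z$ in (10) is a sum of pairs, each of which lies within one hole. Indeed, an end pair lies in the chosen square of its hub, and each run that contributes to $Z$ is a hole or lies in one. Every hub also lies in a hole. By (10), the sets $X(b)$ and $\widehat X$ therefore agree on $U$.

The prediction on the stem of a hole $B$ is wrong exactly when $|(V(z)+Z)\cap B|$ is odd. Now $|Z\cap B|$ is even, a square contains exactly one hub, and a run contains none. So there is exactly one error for each violated vertex. This proves (9).

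### Completing the proof

Take a factorization of order $r$ of $(\operatorname{err}(\theta,J)-\varepsilon)$, and restrict it to the rows $\theta(a)$ and the columns $J(b)$. Its entries are at most $\Delta=3\ell^2$. By (9), Lemma 2 applies with $\varphi(z)=|V(z)|-\varepsilon$.

Apply $\mathcal E$ to (5). The left side becomes $-\varepsilon$. On the right, the terms with $|S|,|S'|\le d$ form the inner product of two PSD matrices, so their sum is non-negative. There are at most $4^N$ other terms, and each has absolute value at most $\lambda^{-d/2}r\Delta$. By (8),

$$\varepsilon\le4^N\lambda^{-d/2}r\Delta\le3\ell^2\,2^{-N}r.$$

Since $N=\Theta(\ell)$, this gives $r\ge\varepsilon2^{\kappa_0\ell}$ for a constant $\kappa_0>0$ and all large $\ell$. Q.E.D.

## References

[1] Bakhshi and Ostrowski. Preprint, 2023. Cited as described in [16, Section 2.2].

[2] R. Baldick, Y. Chen, and B. Huang. Optimization formulations for storage devices. Optimization Online, 2021. Published as Optimization formulations for storage devices with disjoint operating modes, *Operations Research*, doi:10.1287/opre.2023.2482. Our numbering follows the preprint.

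[3] I. Bansal and O. Günlük. Warehouse problem with bounds, fixed costs and complementarity constraints. Preprint, 2023.

[4] F. Barahona. On cuts and matchings in planar graphs. *Mathematical Programming*, 60, 1993.

[5] B. Bollobás. The isoperimetric number of random regular graphs. *European Journal of Combinatorics*, 9, 1988.

[6] J. Briët, D. Dadush, and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Mathematical Programming*, 153, 2015.

[7] J. Edmonds and E. L. Johnson. Matching: A well-solved class of integer linear programs. In *Combinatorial Structures and Their Applications*. Gordon and Breach, 1970.

[8] M. B. Elgersma, G. Morales-España, K. I. Aardal, N. Helistö, J. Kiviluoma, and M. M. de Weerdt. Tight MIP formulations for optimal operation and investment of storage including reserves. arXiv:2411.17484.

[9] A. M. H. Gerards. Compact systems for T-join and perfect matching polyhedra of graphs with bounded genus. *Operations Research Letters*, 10, 1991.

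[10] M. Göös, R. Jain, and T. Watson. Extension complexity of independent set polytopes. *SIAM Journal on Computing*, 47, 2018.

[11] M. Göös and T. Pitassi. Communication lower bounds via critical block sensitivity. In *Proceedings of STOC*, 2014.

[12] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38, 2013.

[13] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259, 2001.

[14] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proceedings of STOC*, 2015.

[15] R. K. Martin. Using separation algorithms to generate mixed integer model reformulations. *Operations Research Letters*, 10, 1991.

[16] J. M. Morales. The polyhedral structure of energy storage operations: Convex hull and valid inequalities. arXiv:2506.21470.

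[17] OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, October 2026.

[18] D. Pozo. Convex hull formulations for linear modeling of energy storage systems. *IEEE Transactions on Power Systems*, 38, 2023.

[19] T. Rothvoss. The matching polytope has exponential extension complexity. *Journal of the ACM*, 64, 2017.

[20] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[21] B. Yang, K. Pan, and M. R. Hesamzadeh. Pumped-storage hydropower scheduling: An event-based convex-hull approach. arXiv:2605.03374.
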